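# ADAMW UNDER THE μ-KŁ CONDITION BY A SINGLE INDUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The scaling rules of *AdamW Scaling Laws from First Principles* rest on a last-iterate guarantee for `AdamW` under the μ-Kurdyka–Łojasiewicz condition. The difficulty in that guarantee is weight decay: the loss decreases only while the iterates stay bounded, and the bound on the iterates depends on how fast the loss decreases. We show that one linear inequality controls both quantities, so the theorem follows from a standard descent estimate and a short induction. The proof is self-contained and recovers every conclusion of the original theorem with its constants. It also admits a larger learning rate and covers `SGD` with momentum. Separately, we prove the matching lower bound with an elementary hard instance.

## 1 INTRODUCTION

We give a short proof of the main theorem of Anonymous (2026), which is their Theorem 2, stated in full as their Theorem 5. For a smooth loss satisfying $\|\nabla f\|\ge\mu(f-f^\star)$, it shows that `AdamW` reaches $\mathbb E[f(x_K)-f^\star]\le\varepsilon$ in $K=O(\varepsilon^{-1}+\sigma^2\varepsilon^{-3})$ steps. Under a budget of $T$ tokens, this leads to the batch–sequence–token (BST) rule $B\propto T^{2/3}$.

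The original proof treats the loss and the iterate norm by two separate arguments. For the loss, it proves a preliminary bound on a Lyapunov function, derives a quadratic recursion for its truncated value by a case analysis, and solves that recursion through reciprocals. For the norm, it splits time into dyadic blocks and combines Cauchy–Schwarz with the loss rate on each block. A contradiction at the first failing index joins the two arguments.

We avoid both by working with the Lyapunov function *multiplied by time*. Call this product $Z_k$, and let $s_k$ be the root-mean-square length of step $k$. With a shifted clock $t_k=t_0+k$, we prove

$$Z_{k+1}+\frac{s_k}{4\rho}\le\Big(1-\frac7{t_k}\Big)Z_k+\frac7{t_{k+1}},\tag{1}$$

where $\rho$ is a problem constant. This inequality preserves $Z_k\le1$, which is the convergence rate. It also telescopes to a logarithmic bound on the path length, which controls weight decay. Our contributions are the following.

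1. **A simpler proof.** We derive the full `AdamW` theorem from (1), without a dyadic decomposition, truncation, case analysis, or nonlinear recursion (Theorems 1 and 2, Appendix A).
2. **A wider statement.** The same proof allows any $\varepsilon>0$ and a larger learning rate. It includes `SGD` with momentum (`SGDM`), which the source analyzes separately.
3. **A short lower bound.** We reprove the matching lower bound with a chain built from $\tanh$ (Theorem 3). The main proof does not use this part.

## 2 RELATED WORKS

**Convergence under μ-KŁ.** Anonymous (2026) is the closest work and contains the only earlier proof of this theorem that we know. We take from it the parameter scalings, the Lyapunov function, the form of the rate, and the plan of controlling weight decay through the path length. The BST rule originates in the study of conditional-gradient methods by Islamov et al. (2026). Fatkhullin et al. (2022) and Weissmann et al. (2024) give rates under gradient domination for `SGD`, and the latter also for stochastic heavy ball. Those results do not cover `AdamW`.

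**Descent Estimates for Adam.** Our Lemma 1 combines known computations. Guo et al. (2021) analyze Adam using two-sided bounds on the preconditioner and the moving-average recursion of Wang et al. (2017). Li et al. (2025) complete the square around the entire `AdamW` step, including weight decay, and we do the same.

**Rates and Path Lengths.** Induction against a $1/k$ envelope goes back at least to Chung (1954); see Jiang et al. (2024) for extensions. Converting squared step lengths into step lengths is the idea behind finite-length arguments under the KŁ inequality (Attouch et al., 2013; Josz et al., 2023). Our contribution is to carry out both in the single inequality (1), in the presence of noise, momentum, and weight decay.

**Lower Bounds.** The bound in Theorem 3 is due to Masiha et al. (2026) and Anonymous (2026). The former also treat other exponents and algorithms that are not zero-respecting, which we do not. We use a chain of neighboring products, as in Carmon et al. (2020) and Anonymous (2026), and the masking oracle of Arjevani et al. (2023). Only the particular chain and its verification are ours.

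## 3 PROBLEM FORMULATION, NOTATION, AND ASSUMPTIONS

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $f^\star=\inf_{\mathbb R^d}f>-\infty$. Starting from a fixed $x_0$ and $m_{-1}=0$, we study

$$m_k=(1-\alpha)m_{k-1}+\alpha g_k,\qquad x_{k+1}=x_k-\eta(P_km_k+\lambda x_k),\tag{2}$$

with $\alpha\in(0,1]$, $\eta>0$, and $\lambda\ge0$. The symmetric matrix $P_k$ may depend on the stochastic gradients $g_0,\dots,g_k$.

**Assumptions.** As in the source, the iterates are assumed to lie in a compact set $\mathcal X$.

**Assumption 1.** *The gradient $\nabla f$ is $L$-Lipschitz on $\mathbb R^d$.*

**Assumption 2.** *There is $\mu>0$ with $\|\nabla f(x)\|\ge\mu(f(x)-f^\star)$ on $\mathcal X$.*

**Assumption 3.** *Given the past, $g_k$ has mean $\nabla f(x_k)$ and mean-square error at most $\sigma^2$.*

**Assumption 4.** *There are constants $0<p_l\le p_u$ with $p_lI\preceq P_k\preceq p_uI$ for all $k$.*

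`AdamW` is the case

$$P_k=\operatorname{diag}\big(1/(\sqrt{v_k}+\nu)\big),\qquad v_k=(1-\beta)v_{k-1}+\beta\,g_k\odot g_k,\qquad v_{-1}=0,$$

with $\nu>0$ and $\beta\in(0,1]$. The source assumes $|g_k^i|\le G$. Each $v_k^i$ is then a convex combination of numbers in $[0,G^2]$, so Assumption 4 holds with $p_l=1/(G+\nu)$ and $p_u=1/\nu$.

Table 1 lists the quantities in the analysis. The sample $g_K$ is drawn only to define $V_K$.

Table 1: Notation for the convergence analysis.

| Symbol | Definition | Role |
|---|---|---|
| $F_k$ | $\mathbb E[f(x_k)-f^\star]$ | Loss gap |
| $V_k$ | $\frac{\eta p_u}{\alpha}\,\mathbb E\Vert m_k-\nabla f(x_k)\Vert^2$ | Weighted momentum error |
| $\Phi_k$ | $F_k+V_k$ | Lyapunov value ($\mathbb E[\Phi_k]$ in the source) |
| $R_k$ | $(\mathbb E\Vert x_k\Vert^2)^{1/2}$ | Iterate norm |
| $s_k$ | $(\mathbb E\Vert x_{k+1}-x_k\Vert^2)^{1/2}$ | Step length |
| $a$ | $\eta p_l\mu^2/16$ | Rate constant |
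| $\rho$ | $\mu^{-1}\sqrt{p_u/p_l}$ | Length scale |

## 4 CONVERGENCE ANALYSIS AND BST SCALING RULE

We state our guarantee, check that it contains the original theorem, and then derive the scaling rule.

### 4.1 Convergence Analysis of AdamW

**Theorem 1.** *Suppose that iteration (2) satisfies Assumptions 1–4. Let $\varepsilon>0$ and*

$$\alpha\sigma^2\le\frac{p_l\mu^2\varepsilon^2}{128p_u},\qquad \eta\le\frac{\alpha}{4p_u(2L+\mu^2\varepsilon)},\qquad K=\Big\lceil\frac2{a\varepsilon}\Big\rceil,\qquad \lambda\le\frac{p_l\mu\varepsilon}{16R},\tag{3}$$

*where $R=\|x_0\|+4\rho(1+7\ln K)$. Then, for $0\le k\le K$,*

$$\Phi_k\le\frac{\Phi_0+\varepsilon}{1+a(\Phi_0+\varepsilon)k}\qquad\text{and}\qquad R_k\le R.\tag{4}$$

*In particular, $\mathbb E[f(x_K)-f^\star]\le\varepsilon/2$.*

The whole proof is in Sections A.1 and A.2. The original theorem follows by substitution.

**Theorem 2** (Theorem 5 of Anonymous, 2026)**.** *Run `AdamW` under Assumptions 1–3 with $|g_k^i|\le G$. For $0<\varepsilon<1$, take*

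$$\alpha=\min\Big\{1,\frac{p_l\mu^2\varepsilon^2}{128p_u\sigma^2}\Big\},\qquad \eta=\min\Big\{\frac{\sqrt{p_l}\,\alpha}{4\sqrt2\,p_u^{3/2}(2L+\mu^2)},\frac{\varepsilon}{32p_u\sigma^2}\Big\},$$

*with $\alpha/4\le\beta\le\alpha<1$ or $\alpha=\beta=1$. Put $\kappa=\min\{\alpha/4,a\varepsilon\}$, $K=\lceil2/\kappa\rceil$, and*

$$r=\min\Big\{\frac{p_l\mu\varepsilon}{16},\sqrt{\frac{p_l\alpha\varepsilon}{64\eta}}\Big\},\qquad D=\sqrt{\frac{40\eta p_u\varepsilon}{\kappa}}\,\big(1+\lceil\log_2K\rceil\big).$$

*If $0\le\lambda\le\min\big\{\frac1{2\eta},\frac{r}{\sqrt d(\|x_0\|_\infty+D)}\big\}$, then $\mathbb E[f(x_K)-f^\star]\le\varepsilon$ and, for $0\le k\le K$,*

$$(\Phi_k-\varepsilon/2)_+\le\frac{\Phi_0+1}{1+\frac\kappa\varepsilon(\Phi_0+1)k},\qquad R_k\le\|x_0\|+D.$$

*Proof.* Since $p_l\le p_u$ and $\varepsilon<1$, these $\alpha$ and $\eta$ satisfy (3). Hence $a\varepsilon\le\alpha/64$, so $\kappa=a\varepsilon$ and the two values of $K$ agree. As $28\ln2<\sqrt{640}$,

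$$D=\sqrt{640}\,\rho\,(1+\lceil\log_2K\rceil)\ge4\rho(1+7\ln K).$$

Thus $R\le\|x_0\|+D\le\sqrt d(\|x_0\|_\infty+D)$, and $\lambda$ also satisfies (3). Theorem 1 gives all three conclusions, because $u\mapsto u/(1+auk)$ is increasing. □

Theorem 1 admits a learning rate at least $\sqrt{2p_u/p_l}$ times that of Theorem 2, with a correspondingly smaller $K$.

### 4.2 Convergence Analysis of SGD with Momentum

`SGDM` is the case $P_k=I$, $\lambda=0$. With the largest $\alpha$ and $\eta$ allowed by (3), Theorem 1 reaches any accuracy $\varepsilon>0$ after

$$K=\Big\lceil128\Big(1+\frac{2L}{\mu^2\varepsilon}\Big)\max\Big\{1,\frac{128\sigma^2}{\mu^2\varepsilon^2}\Big\}\Big\rceil$$

steps. This is Theorem 1 of Anonymous (2026), which is stated up to numerical and logarithmic factors. No logarithmic factor is needed here.

### 4.3 Error Floor under a Token Budget

**Corollary 1.** *Let Assumptions 1–4 hold with $\sigma^2=\sigma_\star^2/B>0$, and let $T/B$ be an integer. Put $M=128\rho^2(2L+\mu^2)$ and $N=128\rho^2\sigma_\star^2$, and suppose that*

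$$\varepsilon:=\max\big\{MB/T,\ (MN/T)^{1/3}\big\}\le1.$$

*Take $\alpha=\min\{1,B\varepsilon^2/N\}$, $\eta=\alpha/(4p_u(2L+\mu^2))$, and $\lambda$ as in (3). Then the expected loss gap after $T/B$ steps is at most $\varepsilon/2$. If $B=c\,(NT^2/M^2)^{1/3}$ for a fixed $c\in(0,1]$, then $\varepsilon\propto T^{-1/3}$, while $\alpha$ and $\eta$ do not depend on $T$.*

The proof is in Section A.3. Since $\|x_0\|\le\sqrt d\|x_0\|_\infty$, a weight decay of order $d^{-1/2}T^{-1/3}$ is admissible up to a logarithm. This recovers the BST rule.

## 5 LOWER BOUNDS UNDER THE μ-KŁ CONDITION

A method is *zero-respecting* if it starts at the origin and its queries and output are supported on coordinates that were nonzero in some earlier oracle answer. For such methods, the dependence on $L$, $\sigma$, and $\varepsilon$ above is optimal.

**Theorem 3** (Theorem 3 of Anonymous, 2026)**.** *Let $L>0$, $\sigma\ge0$, and $0<\varepsilon\le L/23040$. In some dimension $d\ge2$, there are a function and an oracle satisfying Assumptions 1–3, with $\mu=1$ and $\mathcal X=[0,2]^d$, for which the following holds. Every zero-respecting method with queries and output in $\mathcal X$ needs $\Omega(L/\varepsilon+L\sigma^2/\varepsilon^3)$ queries to reach expected loss gap $\varepsilon$.*

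Appendix B gives the construction.

## 6 CONCLUSION AND FUTURE WORK

Once the Lyapunov function is multiplied by time, the loss rate and the norm bound for `AdamW` follow from one linear inequality. Like the original analysis, ours assumes that the trajectory stays where the μ-KŁ condition holds, and its constants depend on $p_u/p_l=1+G/\nu$. Removing either limitation would need further ideas.

## REFERENCES

Anonymous. AdamW scaling laws from first principles. Submission to ICLR 2027, 2026.

Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, 2013.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

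K. L. Chung. On a stochastic approximation method. *Annals of Mathematical Statistics*, 1954.

I. Fatkhullin, J. Etesami, N. He, and N. Kiyavash. Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality. In *NeurIPS*, 2022.

Z. Guo, Y. Xu, W. Yin, R. Jin, and T. Yang. A novel convergence analysis for algorithms of the Adam family. arXiv:2112.03459, 2021.

R. Islamov, R. Machacek, A. Lucchi, A. Silveti-Falls, E. Gorbunov, and V. Cevher. On the role of batch size in stochastic conditional gradient methods. arXiv:2603.21191, 2026.

L. Jiang, X. Li, A. Milzarek, and J. Qiu. A generalized version of Chung's lemma and its applications. arXiv:2406.05637, 2024.

C. Josz, L. Lai, and X. Li. Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients. arXiv:2307.03331, 2023.

H. Li, Y. Dong, and Z. Lin. On the $O(\sqrt d/K^{1/4})$ convergence rate of AdamW measured by $\ell_1$ norm. In *NeurIPS*, 2025. arXiv:2505.11840.

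S. Masiha, N. Kiyavash, and P. Thiran. Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions. arXiv:2606.28278, 2026.

M. Wang, E. X. Fang, and H. Liu. Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. *Mathematical Programming*, 2017.

S. Weissmann, S. Klein, W. Azizian, and L. Döring. Almost sure convergence rates of stochastic gradient methods under gradient domination. arXiv:2405.13592, 2024.

# Appendix

## A CONVERGENCE ANALYSIS FOR ADAMW

### A.1 Auxiliary Lemma

**Lemma 1.** *Under Assumptions 1–4, if $L\eta p_u\le\alpha/8$, then*

$$\Phi_{k+1}\le\Phi_k-8aF_k^2-\frac\alpha4V_k-\frac{s_k^2}{64a\rho^2}+\eta p_u\alpha\sigma^2+\frac{3\eta\lambda^2R_k^2}{2p_l}.\tag{5}$$

*Proof.* With $\delta_k=m_k-\nabla f(x_k)$ and $\Delta_k=x_{k+1}-x_k$, the update reads

$$\Delta_k/\eta+P_k\nabla f(x_k)=-(P_k\delta_k+\lambda x_k).$$

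Square both sides in the norm $\langle u,P_k^{-1}u\rangle^{1/2}$. Expand the left side, and apply $\|u+v\|^2\le\frac32\|u\|^2+3\|v\|^2$ in that norm on the right. By Assumption 4, on every sample path,

$$\frac{\|\Delta_k\|^2}{\eta^2p_u}+\frac2\eta\langle\nabla f(x_k),\Delta_k\rangle+p_l\|\nabla f(x_k)\|^2\le\frac{3p_u}2\|\delta_k\|^2+\frac{3\lambda^2}{p_l}\|x_k\|^2.$$

Insert this into $f(x_{k+1})\le f(x_k)+\langle\nabla f(x_k),\Delta_k\rangle+\frac L2\|\Delta_k\|^2$ and take expectations. Assumption 2 and Jensen's inequality give $\mathbb E\|\nabla f(x_k)\|^2\ge\mu^2F_k^2$, so

$$F_{k+1}\le F_k-8aF_k^2-\Big(\frac1{2\eta p_u}-\frac L2\Big)s_k^2+\frac{3\alpha}4V_k+\frac{3\eta\lambda^2R_k^2}{2p_l}.\tag{6}$$

For the momentum error, write

$$\delta_{k+1}=(1-\alpha)\big(\delta_k+\nabla f(x_k)-\nabla f(x_{k+1})\big)+\alpha\big(g_{k+1}-\nabla f(x_{k+1})\big).$$

The first summand is determined by the past. By convexity of $\|\cdot\|^2$ and Assumption 1, its squared norm is at most $(1-\alpha)\|\delta_k\|^2+L^2\|\Delta_k\|^2/\alpha$. The second summand has conditional mean zero. Therefore

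$$V_{k+1}\le(1-\alpha)V_k+\frac{\eta p_uL^2}{\alpha^2}s_k^2+\eta p_u\alpha\sigma^2.\tag{7}$$

Add (6) and (7). The coefficient of $-s_k^2$ is at least $\frac1{\eta p_u}\big(\frac12-\frac1{16}-\frac1{64}\big)\ge\frac1{4\eta p_u}=\frac1{64a\rho^2}$. □

### A.2 Proof of the Main Theorem

We prove Theorem 1. Define

$$t_k=\frac1{a(\Phi_0+\varepsilon)}+k,\qquad Z_k=a\,t_k\Phi_k .$$

The first bound in (4) is exactly $Z_k\le1$.

**The range of the clock.** Smoothness gives $f^\star\le f(x_0-\nabla f(x_0)/L)\le f(x_0)-\|\nabla f(x_0)\|^2/(2L)$. Hence $\mu^2F_0^2\le\|\nabla f(x_0)\|^2\le2LF_0$, and $F_0\le2L/\mu^2$. The conditions (3) therefore imply

$$L\eta p_u\le\frac\alpha8,\qquad a(F_0+\varepsilon)\le\frac\alpha{64},\qquad \eta p_u\alpha\sigma^2\le\frac{a\varepsilon^2}8.\tag{8}$$

Since $m_0=\alpha g_0$,

$$V_0\le\frac{\eta p_u}\alpha\big(2LF_0+\alpha^2\sigma^2\big)\le\frac{F_0}4+\frac{a\varepsilon^2}8\le F_0+\varepsilon.$$

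So $a(\Phi_0+\varepsilon)\le\alpha/32$. Also $a\varepsilon t_0\le1$ and $a\varepsilon K\le2+a\varepsilon\le3$. Together these give

$$\frac{32}\alpha\le t_k\le\frac4{a\varepsilon}\qquad(0\le k\le K).\tag{9}$$

**The induction.** We claim that, for $0\le k\le K$,

$$Z_k\le1\qquad\text{and}\qquad Z_k+\frac{R_k-R_0}{4\rho}\le1+7\ln\frac{t_k}{t_0}.\tag{10}$$

Since $K\ge2$ and $t_0\ge2$, we have $t_k/t_0\le K$. As $Z_k\ge0$, the second inequality in (10) thus implies $R_k\le R$.

The claim holds at $k=0$, where $Z_0=\Phi_0/(\Phi_0+\varepsilon)$. Assume it at some $k<K$, and write $t=t_{k+1}$. Then $\lambda R_k\le p_l\mu\varepsilon/16$. By (8) and (9), the last two terms of (5) sum to at most

$$\frac{a\varepsilon^2}8+\frac{3a\varepsilon^2}{32}\le\frac{a\varepsilon^2}4\le\frac4{at^2}.$$

For the three negative terms of (5), use $u^2\ge2uv-v^2$ twice and (9) once:

$$8aF_k^2\ge\frac{8F_k}t-\frac2{at^2},\qquad \frac{s_k^2}{64a\rho^2}\ge\frac{s_k}{4\rho at}-\frac1{at^2},\qquad \frac\alpha4V_k\ge\frac{8V_k}t.$$

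Inequality (5) becomes

$$\Phi_{k+1}+\frac{s_k}{4\rho at}\le\Big(1-\frac8t\Big)\Phi_k+\frac7{at^2}.$$

Multiplying by $at$ and using $t-8=t_k-7$ gives (1):

$$Z_{k+1}+\frac{s_k}{4\rho}\le\Big(1-\frac7{t_k}\Big)Z_k+\frac7{t_{k+1}}.$$

The right side is at most $1$, because $Z_k\le1$ and $t_k\ge7$. This proves the first half of (10) at $k+1$. The right side is also at most $Z_k+7\ln(t_{k+1}/t_k)$, and $R_{k+1}\le R_k+s_k$ by the triangle inequality in $L^2$. This proves the second half.

Hence (4) holds for all $k\le K$, and $F_K\le\Phi_K\le1/(aK)\le\varepsilon/2$. □

### A.3 Error Floor and BST Scaling Rule

*Proof of Corollary 1.* The parameters satisfy (3) because $\varepsilon\le1$. By the definition of $\varepsilon$,

$$\frac2{a\varepsilon}=\frac M{\alpha\varepsilon}=\max\Big\{\frac M\varepsilon,\frac{MN}{B\varepsilon^3}\Big\}=\frac TB,$$

so Theorem 1 applies with $K=T/B$. For $B=c\,(NT^2/M^2)^{1/3}$, substitution gives $\varepsilon=(MN/T)^{1/3}$ and $\alpha=c$. □

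## B LOWER BOUNDS FOR STOCHASTIC METHODS UNDER μ-KŁ

### B.1 The Chain

For $y\in\mathbb R^d$, set $u_i=\tanh y_i$, with $u_0=1$ and $u_{d+1}=0$, and define

$$H(y)=\sum_{i=1}^d\big(1-u_{i-1}^2u_i\big),\qquad\text{so that}\qquad \partial_iH=-(1-u_i^2)\big(u_{i-1}^2+2u_iu_{i+1}\big).$$

Every summand is nonnegative and tends to zero as all $y_i\to+\infty$, so $\inf H=0$. Let $\ell(y)$ be the index of the last nonzero coordinate of $y$, with $\ell(0)=0$.

**Lemma 2.** *The function $H$ has the following properties.*

1. *It is $5$-smooth on $\mathbb R^d$.*
2. *It satisfies $\|\nabla H\|\ge H/(24d)$ on $[0,\infty)^d$.*
3. *If $\ell=\ell(y)<d$, then $H(y)\ge d-\ell$, $|\partial_{\ell+1}H(y)|\le1$, and $\partial_iH(y)=0$ for $i>\ell+1$.*

*Proof.* (1) With $u=\tanh$, we have $|u'|\le1$, $|u''|=|(u^2)'|=2|u|(1-u^2)\le1$, and $|(u^2)''|=2(1-u^2)|1-3u^2|\le2$. The Hessian is therefore tridiagonal, with diagonal entries at most $3$ and other entries at most $1$ in absolute value. Its norm is at most $5$.

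(2) Here all $u_i\ge0$. Let $\delta=\max_{1\le i\le d}(1-u_i)\in(0,1]$. Then $H\le d(1-(1-\delta)^3)\le3d\delta$. At the first $i\ge1$ with $1-u_i\ge\delta/2$, we have $u_{i-1}\ge1/2$. So $|\partial_iH|\ge(1-u_i)u_{i-1}^2\ge\delta/8\ge H/(24d)$.

(3) Substitute $u_i=0$ for $i>\ell$ into the formulas for $H$ and $\partial_iH$. □

### B.2 Proof of Theorem 3

Take $d=\lfloor L/(11520\varepsilon)\rfloor\ge2$ and $f(x)=(4\varepsilon/d)\,H(24d\,x)$, so $f^\star=0$. By Lemma 2, $f$ is smooth with constant $11520\,\varepsilon d\le L$. On $\mathcal X$, it satisfies $\|\nabla f(x)\|=96\varepsilon\|\nabla H(24d\,x)\|\ge f(x)$.

Put $b=96\varepsilon$ and $\pi=b^2/(b^2+\sigma^2)$. At query $k$, draw an independent $\zeta_k\sim\mathrm{Bernoulli}(\pi)$. Return $\nabla f(x_k)$ with coordinate $\ell(x_k)+1$, if it exists, multiplied by $\zeta_k/\pi$. This oracle is unbiased, and by Lemma 2(3) its variance is at most $b^2(1-\pi)/\pi=\sigma^2$.

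The answer to query $k$ vanishes beyond coordinate $\ell(x_k)+\zeta_k$. By induction, the output $\hat x$ of a zero-respecting method after $K$ queries satisfies $\ell(\hat x)\le\sum_{k<K}\zeta_k$. Lemma 2(3) then gives $\mathbb Ef(\hat x)\ge4\varepsilon(1-\pi K/d)$. This is at most $\varepsilon$ only if

$$K\ge\frac{3d}{4\pi}=\frac{3d}4\Big(1+\frac{\sigma^2}{(96\varepsilon)^2}\Big)=\Omega\Big(\frac L\varepsilon+\frac{L\sigma^2}{\varepsilon^3}\Big).\qquad\square$$

Unlike the instance in the source, $f$ does not attain its infimum, and the assumptions do not require it to. The target accuracy is still attainable in $\mathcal X$, since $f(1,\dots,1)\le12\varepsilon(1-\tanh 24d)<\varepsilon$.
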